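# The Degree of Polynomial Relations in Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algebraic approach to low-rank matrix completion recovers a missing entry from a polynomial relation with the observed entries. We ask how low the degree of such a relation can be, and how it falls as more entries are observed. Fix a rank $r\ge2$ and put $\beta=4^{-r}\binom{2r}{r}^2$. Take a random $2r$-regular $n\times n$ mask, and delete or add a bounded number of random positions, so that it has $s\ge1$ more entries than the rank $r$ matrices have parameters. We prove that, with high probability, the least degree of a relation among its entries is $\beta^{n/s+o(n)}$. The proof combines a deterministic inequality between degrees, stress ranks and numbers of completions with a count: when $s=0$, the mask has $\beta^{n+o(n)}$ complex completions.

## 1. Introduction

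The entries of a low-rank matrix satisfy polynomial identities. Király, Theran and Tomioka [KTT] turned this into a method for completing one entry at a time: find an identity involving only that entry and observed ones, and solve it. Their identities are the circuit polynomials, which use a minimal set of variables. The simplest are the minors.

Suppose, for example, that each of $n$ users has rated $2r$ of $n$ films, and each film has $2r$ ratings. In [KTT, §6.3] it is conjectured that a random mask of this kind is completable in rank $r$. It is also noted there that the mask is too sparse for minors to be of use. Other relations must take their place, and these need not be circuit polynomials. This raises three questions:

- *What is the lowest degree of a relation among the observed entries?*
- *What is the lowest degree of an equation for one missing entry?*
- *How many completions does a minimal mask have?*

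### 1.1. Results

Throughout, $r\ge2$ is fixed and
$$\beta=4^{-r}\binom{2r}{r}^2 .$$
Our masks are random $2r$-regular masks with a bounded number of random deletions and additions. The *surplus* $s$ of a mask is its size minus $2rn-r^2$. The following statements hold with high probability (w.h.p.) as $n\to\infty$.

**What is the lowest degree of a relation among the observed entries?** For $s\ge1$ it is $\beta^{n/s+o(n)}$ (Theorem 13). The regular mask itself has $s=r^2$. In rank two, therefore, the entries of a random 4-regular mask first satisfy an identity in degree $(3/2)^{n/2+o(n)}$.

**What is the lowest degree of an equation for one missing entry?** For a random missing entry it is $\beta^{n/(s+1)+o(n)}$ (Corollary 14). Discarding the surplus observations and using the resulting circuit polynomial gives degree $\beta^{n+o(n)}$ in that entry. So a bounded number of extra variables lowers the degree by an exponential factor.

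**How many completions does a minimal mask have?** After $r^2$ random deletions, the regular mask has $\beta^{n+o(n)}$ completions (Theorem 9). The finiteness of this number, which is the conjecture above, is proved along the way.

### 1.2. Tools and themes

**One relation almost determines the matrix.** The gradient of a relation is a stress, and the kernels of a stress contain the row and column spaces. If the stress has large rank, a relation of low degree therefore forces minimal submasks to have few completions.

**Degrees behave like determinants.** Siu's inequality gives an analogue of Cramer's rule for numbers of completions. With it, we show that deleting a few entries from a random mask changes these numbers very little.

**Counting by integration.** The expected number of solutions is an integral. We estimate it using the fact that $r$ uniformly random hyperplanes of $\mathbb P^r$ meet in a uniformly random point.

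### 1.3. Context and novelty

Degrees of circuit polynomials are studied in [KRT], and numbers of terms of relations in [DKW]. Specially constructed polynomial maps can have annihilators of exponential degree [Kay]. We know of no earlier exponential lower bound for all relations on a mask, nor of a determination of how the degree depends on the surplus.

The closest counting results concern rigidity. Bartzos, Emiris and Schicho [BES] bound numbers of realizations by numbers of orientations, and our upper bound on completions is their argument. Dewar, Nixon and Smith [DNS] count realizations and symmetric completions for Erdős–Rényi graphs. Peled [Pel] finds the rigidity rank of regular graphs of large girth up to $o(n)$. Rigidity of random regular graphs of sufficiently large degree is proved in [KLM]. The constant $\sqrt\beta$ is the Pauling–Schrijver constant for Eulerian orientations [Sch].

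Several ideas are borrowed. Recovery from a stress kernel goes back to Connelly [Con], and to [SC, KTT] for matrices. Matrix scaling is used for rank bounds in [BDWY]. Finding a clique in a matroid closure and enlarging it by expansion comes from [LNPR]. Counting zeros by integral geometry is classical [EK].

### 1.4. Organization

Section 2 fixes notation. Section 3 treats relations on an arbitrary mask. Sections 4 and 5 count the completions of random masks, and Section 6 deduces the main results.

## 2. Background and setup

### 2.1. Masks, relations and stresses

Let $\mathcal M=\mathcal M(n\times n,r)$ be the variety of complex matrices $A=UV^\top$, where $U,V\in\mathbb C^{n\times r}$ have rows $u_i,v_j$. Put $M=2rn$ and $d=\dim\mathcal M=M-r^2$. Bézout's theorem gives $\deg\mathcal M\le4^{rn}$.

A *mask* is a set $E\subseteq[n]\times[n]$ of positions, viewed as a bipartite graph on the rows and columns. A *block* is a mask $I\times J$.

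A *relation* on $E$ is a nonzero polynomial in variables $x_e$, $e\in E$, that vanishes on $\mathcal M$. We write $\operatorname{rel}(E)$ for the least total degree of a relation on $E$. Masks without relations are the *independent* sets of the determinantal matroid. Bases, circuits, rank and closure refer to this matroid.

An *$E$-stress* of $A$ is a matrix $S$ supported on $E$ with $U^\top S=0$ and $SV=0$. We use three facts from [KTT, §§2, 3, 6].

- The support of a nonzero stress of a generic matrix contains a circuit.
- Every vertex of a circuit has degree at least $r+1$.
- A block with $p\ge r$ rows and $q\ge r$ columns has rank $r(p+q-r)$. Rank is additive over vertex-disjoint masks.

### 2.2. Intersection numbers

For $|E|\le d$, let $D(E)$ be the number of matrices in $\mathcal M$ that take general prescribed values on $E$ and satisfy $d-|E|$ further general affine equations. Then $D(E)>0$ exactly when $E$ is independent, and in that case $D(E)$ is the degree of the variety of completions. For a basis $B$ we write $N(B)=D(B)$. For general values on $B$, all $N(B)$ completions lie in any prescribed dense open subset of $\mathcal M$.

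Fix general linear forms $\ell_1,\dots,\ell_d$ in $A$. Choose a smooth projective variety birational to $\mathcal M$ on which $[1:A]$, all $[1:A_e]$ and all $[1:\ell_k(A)]$ are morphisms. Let $H$, $H_e$ and $H'_k$ be the pulled back hyperplane classes. They are base point free, and $H_e^2=(H'_k)^2=0$. By Bertini's theorem,
$$D(E)=H^{d-|E|}\prod_{e\in E}H_e,$$
and the power of $H$ may be replaced by a product of distinct $H'_k$.

Write $\xi\preceq\zeta$ if $\zeta-\xi$ is pseudoeffective. Comparing pole divisors gives
$$H_e\preceq H,\qquad H'_k\preceq H,\qquad H\preceq\sum_{e\in[n]^2}H_e. \tag{1}$$
In particular $D(E+e)\le D(E)$. In an $(r+1)\times(r+1)$ block $K$, each entry is a quotient of polynomials of degree at most one in every other entry. Hence
$$H_f\preceq\sum_{g\in K-f}H_g\qquad(f\in K). \tag{2}$$
Siu's inequality [Laz, Theorem 2.2.15] says that nef classes $\xi,\zeta$ with $\zeta^d>0$ satisfy
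$$\xi\preceq d\,\frac{\xi\cdot\zeta^{d-1}}{\zeta^d}\,\zeta. \tag{3}$$

A *weight* is a linear functional $\gamma$ on real divisor classes that is nonnegative on pseudoeffective classes and has $\gamma(H)=1$. We write $\gamma(e)=\gamma(H_e)\in[0,1]$. An independent mask $I$ with $|I|<d$ defines the weight
$$\gamma_I(\xi)=\frac{1}{D(I)}\,\xi\cdot H^{d-|I|-1}\prod_{e\in I}H_e .$$
Thus $\gamma_I(f)=D(I+f)/D(I)$ for $f\notin I$, and $\gamma_I$ vanishes exactly on the closure of $I$.

### 2.3. Random masks

Let $G$ be a uniformly random $2r$-regular mask, with edges $e_1,e_2,\dots$ in uniformly random order. Put $G_k=G\setminus\{e_1,\dots,e_k\}$. Let $f_1,f_2,\dots$ be independent uniformly random positions.

In the *configuration model*, the $M$ row half-edges are matched to the $M$ column half-edges uniformly at random. The result is simple with probability bounded away from zero, so statements holding w.h.p. in this model also hold for $G$.

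**Proposition 1** ([Bol, Wor, BDH]). *There is $\delta=\delta(r)>0$ such that w.h.p.:*

1. *every set of $x\le\delta n$ vertices spans at most $5x/4$ edges of $G$;*
2. *every vertex set $W$ has an edge boundary of size $|\partial W|\ge\delta\min(|W|,2n-|W|)$.*

*Moreover, the number of cycles of each fixed length is bounded in probability.*

## 3. Relations on a fixed mask

This section bounds $\operatorname{rel}(E)$ from both sides, for an arbitrary mask containing a basis.

### 3.1. Degrees and numbers of completions

**Theorem 2.** *Let $E$ contain a basis $B$, and let $s=|E\setminus B|\ge1$.*

*(i) Suppose every nonzero $E$-stress of a generic matrix has rank at least $n-\kappa$. If some relation on $E$ has degree at most $\Delta_e\ge1$ in $x_e$ for each $e\in E\setminus B$, then*
$$N(B)\le4^{r\kappa}(2n|E|)^s\prod_{e\in E\setminus B}\Delta_e .$$

*(ii) If $\Sigma$ is the sum of $N(B')$ over all bases $B'\subseteq E$, then*
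$$\operatorname{rel}(E)\le|E|\max\{d^2,(2\Sigma)^{1/s}\}.$$

### 3.2. Stress rank without short cycles

The hypothesis of (i) can be checked from supports alone.

**Proposition 3.** *Let $S$ be a complex $p\times p$ matrix. Suppose its support has a perfect matching, maximum degree at most $k$, and no cycle of length at most $2\ell$, where $k,\ell\ge2$. Then $S$ has corank $O_k(p/\log\ell)$.*

### 3.3. Proofs

**Proof of Theorem 2.** (i) Let $P$ be the relation. As long as some partial derivative of $P$ is a relation, replace $P$ by it. This does not increase any degree. At the end, the matrix $S(x)=(\partial P/\partial x_e)_e$, padded with zeros outside $E$, is nonzero at a generic $A$. Differentiating $P(UV^\top)=0$ shows that it is a stress.

Let $n-k$ be its generic rank on $\mathcal M$, so $r\le k\le\kappa$. Choose an $(n-k)$-minor $q(x)$ of $S(x)$ that is generically nonzero on $\mathcal M$. Cramer's rule gives $n\times k$ matrices $K(x),K'(x)$ whose columns span $\ker S^\top$ and $\ker S$ at a generic $A$. Their nonzero entries are $(n-k)$-minors of $S(x)$ up to sign, and each contains $q(x)I_k$ as a submatrix. A generic $A$ therefore equals $KYK'^\top$ for a unique $Y\in\mathcal M(k\times k,r)$.

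Fix general values for $x_e$, $e\in B$. Consider the system
$$\big(K(x)\,Y\,K'(x)^\top\big)_e=x_e\qquad(e\in E)$$
in the unknowns $(x_{E\setminus B},Y)\in\mathbb C^s\times\mathcal M(k\times k,r)$. Every completion gives a solution with $q(x)\ne0$. Conversely, such a solution gives the completion $KYK'^\top$, which determines $x$ and then $Y$. So the system has at least $N(B)$ isolated solutions.

The equations have degree at most one in $Y$ and at most $2n\Delta_e$ in each unknown $x_e$. They become linear in the corresponding Segre–Veronese embedding. With $m=\dim\mathcal M(k\times k,r)\le d$, the embedded variety has degree
$$\frac{(m+s)!}{m!}\,\deg\mathcal M(k\times k,r)\prod_{e\in E\setminus B}2n\Delta_e .$$
This bounds the number of isolated points of any linear section, and (i) follows.

(ii) Map $\mathcal M$ to $(\mathbb P^1)^E$ and take the Segre embedding. The closure of the image has dimension $d$ and degree at most $(\sum_{e\in E}H_e)^d=d!\,\Sigma$. By [Cha], the Hilbert function at $k$ of an irreducible projective variety of dimension $d$ is at most $\binom{k+d}{d}$ times its degree.

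Let $k$ be the integer part of the maximum in (ii). The polynomials of degree at most $k$ in each $x_e$ restrict on $\mathcal M$ to a space of dimension at most
$$\Sigma\,(k+1)\cdots(k+d)\le e^{1/2}\,\Sigma\,(k+1)^d<(k+1)^{d+s}.$$
The right side is the dimension of the space of such polynomials, so one of them is a relation. ∎

**Proof of Proposition 3.** Take a perfect matching maximizing $\sum\log|S_{ij}|$. By linear programming duality, we can scale rows and columns so that its entries have modulus one and all other entries have modulus at most one.

Multiply the entries by independent uniform phases. The mean of $|\det|^2$ is the permanent of $(|S_{ij}|^2)$, which is at least one. So some choice of phases gives a matrix $T$ with $|\det T|\ge1$. The eigenvalues of $TT^*$ are at most $k^2$ and have product at least one. Hence at most $4p\log k/\log\ell$ of them are below $\ell^{-1/2}$.

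A closed walk of length at most $2\ell$ in the support traces a tree, so it crosses each edge equally often in both directions. Therefore $\operatorname{tr}(SS^*)^j=\operatorname{tr}(TT^*)^j$ for $j\le\ell$. It follows that
$$\operatorname{corank}S\le\operatorname{tr}(I-SS^*/k^2)^\ell=\operatorname{tr}(I-TT^*/k^2)^\ell\le\frac{4p\log k}{\log\ell}+p\,e^{-\sqrt\ell/k^2}.\qquad∎$$

## 4. Stable completability of random masks

Here we show that $G_{r^2}$ is a basis, in a quantitative sense that lets us compare it with nearby masks.

### 4.1. Stability

Call $E$ *$Q$-stable* if it is independent and $D(E-e)\le Q\,D(E)$ for every $e\in E$.

**Theorem 4.** *W.h.p. $B=G_{r^2}$ is a $Q$-stable basis with $Q=\exp(O(\log^2n))$. Consequently,*
$$D(E)\le(d^2Q)^{|B\setminus E|}N(B)\qquad\text{for all }E\subseteq B. \tag{4}$$

The main step says that a weight which is small on almost all of $G$ is rarely small elsewhere. Put $\varepsilon_n=\exp(-\log^2n)$.

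**Proposition 5.** *Fix $k$ and $\epsilon>0$. W.h.p., every weight with $\gamma\le\varepsilon_n$ on $G_k$ satisfies $\gamma(f)\le\varepsilon_n$ for at most $\epsilon n^2$ positions $f$.*

**Corollary 6.** *Fix $b$. W.h.p. every circuit in $G\cup\{f_1,\dots,f_b\}$ contains all but $o(n)$ edges of $G$.*

### 4.2. Two exchange lemmas

**Lemma 7.** *Let $E$ be independent, $|E|<d$ and $f\notin E$. Every weight $\gamma$ satisfies*
$$D(E)\,\gamma(f)\le d^2D(E+f)+d\sum_{g\in E}D(E-g+f)\,\gamma(g).$$

*Proof.* Let $\xi_1,\dots,\xi_d$ consist of the $H_g$, $g\in E$, and $d-|E|$ of the $H'_k$. Their product is $D(E)$. Let $\Pi_i$ be the product with $\xi_i$ replaced by $H_f$. Since $\xi_i^2=0$, inequality (3) with $\zeta=\sum w_i\xi_i$ and $w_i>0$ reads
$$D(E)H_f\preceq\Big(\sum_i\Pi_i/w_i\Big)\sum_iw_i\xi_i .$$
Letting $w_i\downarrow\Pi_i$ gives $D(E)H_f\preceq d\sum\Pi_i\xi_i$. Now apply $\gamma$. ∎

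**Lemma 8.** *Suppose $G$ satisfies Proposition 1(1).*

*(i) Every circuit in $G$ has more than $\delta n$ edges.*

*(ii) If $E\subseteq G$ is independent and $D(E-e)\le Q\,D(E)$ for all but $\delta n/2$ edges $e\in E$, then $E$ is $Q\exp(O(\log^2n))$-stable.*

*Proof.* Part (i) holds because circuits have minimum degree at least three.

For (ii), let $X$ be the set of exceptional edges. Suppose $e\in X$ has an endpoint $v$ of degree at most two in $X$. By symmetry, let $v$ be a row. Let $I$ consist of a basis for the matrix without row $v$, together with $r-1$ positions in row $v$. Choose these positions to exclude $e$ and to include the other edge of $X$ at $v$, if there is one.

The completions from $I$ form a union of lines, on each of which $A_e$ is a coordinate. So $\gamma_I(e)=1$, while $\gamma_I$ vanishes on $I$ and outside row $v$. Lemma 7, applied to $E-e$, the position $e$ and $\gamma_I$, gives
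$$D(E-e)\le d^2D(E)+d\sum_{g\in E\setminus X,\ g\ni v}D(E-g).$$
We may thus remove all such $e$ from $X$, at the cost of multiplying $Q$ by $d^2+2rd$.

The remaining edges cover at most $2|X|/3$ vertices. By Proposition 1(1), this is at most $5/6$ of the number covered by $X$. After $O(\log n)$ rounds no edge remains. ∎

### 4.3. Proof of Proposition 5

Inequality (2) gives an *extension rule*. Suppose $\gamma\le x$ on a block $I\times J$ with $|I|\ge r$, and on $r$ positions of $\{i\}\times J$. Then $\gamma\le(r+1)^2x$ on all of $\{i\}\times J$. The same holds for columns.

**Step 1: covering by blocks.** Fix $\eta>0$. We claim that, for any $\gamma$ and $x$, all but $\eta n^2$ of the positions with $\gamma\le x$ are covered by $O_\eta(1)$ vertex-disjoint blocks on which $\gamma=O_\eta(x)$. The blocks have linearly many rows and columns, and can avoid any given bounded set of vertices.

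Suppose at least $\eta n^2/2$ such positions are uncovered. By convexity, they contain at least $c_\eta n^{2r+2}$ ordered copies of $K_{r+1,r+1}$. So some $r\times r$ block is extended to such a copy by at least $c_\eta n^2$ uncovered positions. By the extension rule, these positions lie in one block on which $\gamma\le(r+1)^2x$. Add that block and repeat. This stops after boundedly many steps.

Next, use the extension rule to merge blocks that share $r$ rows or $r$ columns, until none do. Finally, delete the boundedly many vertices that lie in two blocks or are to be avoided. This uncovers only $O(n)$ positions, and proves the claim.

**Step 2: an event that does not depend on $\gamma$.** Choose a constant $\theta\in(0,1)$ with $9\theta M<\delta\min(\epsilon/2,\delta)n$, and let $p=\lceil2/\theta\rceil$. We will choose constants $\epsilon/2=\eta_0>\eta_1>\dots>\eta_p$. Put $t_j=(\theta/4)^j\log^2n$ for $0\le j\le\lceil1/\eta_p\rceil$.

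A *pattern* consists of indices $i<p$ and $j$, and disjoint vertex sets $R,W_1,\dots,W_m$ with $m\le2/\eta_i$. Let $K$ be the union of the blocks spanned by the $W_a$. Call a position *free* if it is outside $K$ and has no endpoint in $R$. Put $\lambda=e^{-t_j/2}$.

Expose the edges $g_1,\dots,g_M$ of the configuration model in uniformly random order. Set
$$\zeta_l=\lambda H+\sum_{f\in K}H_f+\sum_{l'\le l,\ g_{l'}\text{ free}}H_{g_{l'}},\qquad\tau_l(f)=d\,\frac{H_f\cdot\zeta_l^{d-1}}{\zeta_l^d}.$$
Let $X_l$ be the set of free positions with $\tau_l(f)\le\lambda^{\theta-1}$. Call step $l+1\le(1-\theta)M$ *wasted* if $|X_l|\le3\eta_{i+1}n^2$ and $g_{l+1}\in X_l$.

Given the past, a step is wasted with probability at most $3\eta_{i+1}/\theta^2$. For given $i,j$, the probability that some pattern has at least $\theta M$ wasted steps is thus at most
$$(2/\eta_i+2)^{2n}\,2^M\,(3\eta_{i+1}/\theta^2)^{\theta M}.$$
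Choose each $\eta_{i+1}$ so small that this is at most $e^{-n}$. Then w.h.p. every pattern has fewer than $\theta M$ wasted steps. Assume this and Proposition 1 from now on.

**Step 3: the pattern of a weight.** Suppose $\gamma$ violates the proposition. Let $\Lambda_j=\{f:\gamma(f)\le e^{-t_j}\}$. These sets increase with $j$, so for some $j$ we have $|\Lambda_{j+1}\setminus\Lambda_j|\le\eta_pn^2$. Apply Step 1 to $\Lambda_j$ with $\eta=\eta_p$, avoiding the endpoints of $e_1,\dots,e_k$.

For some $i<p$, the blocks whose number of vertices lies in $[\eta_{i+1}n,\eta_in)$ have at most $\theta n$ vertices in total. Let $R$ consist of these vertices and the endpoints of $e_1,\dots,e_k$. Let $W_1,\dots,W_m$ be the vertex sets of the blocks with at least $\eta_in$ vertices, the largest first. Since all the blocks together cover at least $\epsilon n^2/2$ positions, $W_1$ exists and $|W_1|\ge\epsilon n/2$.

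Blocks with fewer than $\eta_{i+1}n$ vertices cover at most $\eta_{i+1}n^2$ positions. Hence $\Lambda_{j+1}$ contains at most $3\eta_{i+1}n^2$ free positions.

Free edges of $G$ lie in $G_k$, so $\gamma(\zeta_l)\le\lambda+O(n^2\lambda^2)\le2\lambda$. For $f\in X_l$, inequality (3) gives $\gamma(f)\le2\lambda^\theta\le e^{-t_{j+1}}$. Therefore $|X_l|\le3\eta_{i+1}n^2$ for every $l$.

**Step 4: comparing volumes.** Since $H_f^2=0$, we have $(\zeta_l+H_f)^d=(1+\tau_l(f))\zeta_l^d$. By Steps 2 and 3, all but $2\theta M+1$ of the free edges therefore multiply $\zeta_l^d$ by at least $\lambda^{\theta-1}$. No step decreases it.

Expanding $\zeta_0^d$ and keeping a term indexed by a maximal independent subset of $K$ gives $\zeta_0^d\ge\lambda^{d-\operatorname{rank}K}$. By (1), $\zeta_M^d\le(3n^2)^dH^d=\lambda^{-o(n)}$. If $G$ has $\phi$ free edges, we conclude that
$$\phi-3\theta M\le d-\operatorname{rank}K+o(n)=M-r\sum_a|W_a|+o(n).$$
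On the other hand, regularity gives
$$\phi\ge M-\sum_a\big(r|W_a|-\tfrac12|\partial W_a|\big)-2r|R|.$$
Together these imply $|\partial W_1|\le9\theta M$. By Proposition 1(2) and the choice of $\theta$, fewer than $\delta n$ vertices lie outside $W_1$.

**Step 5: absorbing the remaining vertices.** Let $W$ be any nonempty set of at most $\delta n$ vertices. At each $v\in W$, count the edges of $G$ that stay inside $W$ or belong to $\{e_1,\dots,e_k\}$. W.h.p., for every such $W$, these counts sum to at most $11|W|/4$.

For $|W|\ge8k$ this follows from Proposition 1(1). For smaller sets, note that w.h.p. the edges $e_1,\dots,e_k$ are at distance more than $8k$ from each other and from all cycles of length at most $8k$. A component of $G[W]$ that meets one of them is then a tree, and contributes at most twice its order. Proposition 1(1) covers the other components.

Hence at least $|W|/12$ vertices of $W$ have at least $2r-2\ge r$ edges of $G_k$ leaving $W$. Starting from $W_1$, the extension rule now absorbs every vertex in $O(\log n)$ rounds, each costing a constant factor. So $\gamma(f)\le n^{O(1)}e^{-t_j}$ for all positions $f$. This contradicts $\sum_f\gamma(f)\ge1$, which follows from (1). ∎

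### 4.4. Proofs of Theorem 4 and Corollary 6

**Proof of Theorem 4.** For $k=r^2+3,\ r^2+2,\ r^2+1$ in turn, we show that $G_{k-1}$ is w.h.p. $\exp(O(\log^2n))$-stable.

Put $E=G_k$. The mask $E+e_1$ has the law of $G_{k-1}$, and $e_1$ is a uniform edge of it. By Markov's inequality and Lemma 8(ii), it suffices to show that w.h.p. $E$ is independent and
$$t:=D(E+e_1)/D(E)\ge\exp(-O(\log^2n)).$$

Write $e_1=(i_1,j_1)$, $e_2=(i_2,j_2)$ and $f=(i_1,j_2)$. The *switching* replaces $e_1,e_2$ by $f,(i_2,j_1)$ if neither of these lies in $G$, and otherwise does nothing. It is a measure-preserving involution that fixes $E$, and it is nontrivial w.h.p.

Let $F=E+e_1+e_2$. Among the finitely many weights $\gamma_I$, let $\gamma^F$ be one that minimizes $\max_{g\in F}\gamma(g)$, chosen as a function of $F$ alone. The mask $F$ has the law of $G_{k-2}$. Given $F$, the position $f$ takes each value with probability $O(n^{-2})$. So Proposition 5 shows that w.h.p.
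$$\max_{g\in F}\gamma^F(g)\le\varepsilon_n\quad\Longrightarrow\quad\gamma^F(f)>\varepsilon_n. \tag{5}$$

*The case $k=r^2+3$.* Here $|F|<d$, so $\gamma^F$ vanishes on $F$. By (5) and the switching, w.h.p. some $\gamma_I$ vanishes on $E$ and exceeds $\varepsilon_n$ at $e_1$. In particular, a uniform edge of $E+e_1$ w.h.p. lies in no circuit of that mask. By Lemma 8(i), $E+e_1$ is w.h.p. independent. Lemma 7 then gives $t\ge\varepsilon_n/d^2$.

*The other two cases.* Now $E$ is w.h.p. $Q$-stable, with $Q=\exp(O(\log^2n))$. Take three distinct uniform edges $a,b,c$ of $F$, and write $x_a=D(F-a)$, $y_{ab}=D(F-a-b)$, and so on. W.h.p. the three numbers $y$ are positive and lie between $D(F-a-b-c)/Q$ and $D(F-a-b-c)$.

Apply Lemma 7 to the mask $F-a-b$, the position $a$ and the weight $\gamma_{F-a-c}$. This gives
$$y_{ab}\,x_c\le d^2y_{ac}\,x_b+d\,y_{bc}\,x_a .$$
So w.h.p. $x_c\le Q'\max(x_a,x_b)$, where $Q'=2d^2Q$. Given $F$ and $c$, the edges $a,b$ are independent up to an error $O(1/n)$. By Cauchy–Schwarz,
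$$\Pr(x_c>Q'x_a)^2\le\Pr\big(x_c>Q'\max(x_a,x_b)\big)+o(1)=o(1).$$

By exchangeability, the numbers $D(E+e_l)$, $l\le k$, are therefore w.h.p. within a factor $Q'$ of each other. By the switching, so are $D(E+f)$ and $D(E+e_3)$. Thus $\gamma_E\le Q't$ on $F$, and $\gamma_E(f)\le Q'^2t$. By its definition, $\gamma^F$ is also at most $Q't$ on $F$.

If $Q't>\varepsilon_n$, we are done. Otherwise, use (5), Lemma 7 and $D(E-g+f)\le D(E-g)\le Q\,D(E)$ to obtain
$$\varepsilon_n<\gamma^F(f)\le d^2Q'^2t+d^2QQ't .$$
This is again the required bound on $t$.

Finally, let $E\subseteq B$ be arbitrary and $e\in B\setminus E$. Lemma 7 with the weight $\gamma_{B-e}$ gives $D(E)\le d^2Q\,D(E+e)$. Iterating proves (4). ∎

**Proof of Corollary 6.** Start from the independent mask $G_{r^2+b}$ and add $f_1,\dots,f_b$ one at a time. Before each addition, the weight $\gamma_I$ of the current mask vanishes on $G_{r^2+b}$. By Proposition 5, the closure of that mask has $o(n^2)$ positions. So the final mask is w.h.p. independent.

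On the other hand, a circuit that misses $\epsilon M$ edges of $G$ survives the deletion of $e_1,\dots,e_{r^2+b}$ with probability at least $(\epsilon/2)^{r^2+b}$. For each $\epsilon>0$, such a circuit therefore exists with probability $o(1)$. ∎

## 5. The number of completions

We turn to the question *"How many completions does a minimal mask have?"*

### 5.1. Completions and orientations

**Theorem 9.** *There is $c=c(r)>0$ such that w.h.p. $N(G_{r^2})=\beta^n\exp(O(n^{1-c}))$.*

We work in the configuration model. Let $\operatorname{Eul}(G)$ be the number of orientations of $G$ with all in-degrees equal to $r$.

**Lemma 10.** *We have $\mathbb E\operatorname{Eul}(G)=\Theta(\sqrt n)\,\beta^n$ and $\mathbb E\operatorname{Eul}(G)^2\le n^{O(1)}\beta^{2n}$.*

Given $F\subseteq G$, choose one endpoint of each edge in $F$. Impose a general affine equation on the vector $u_i$ or $v_j$ at that endpoint. For each edge $(i,j)$ outside $F$, prescribe a general value for $u_i^\top v_j$. This is a square system in $(U,V)$. Let $\nu(F)$ be its number of solutions, summed over the choices of endpoints.

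**Lemma 11.** *(i) $\nu(F)\le\operatorname{Eul}(G)$.*

*(ii) If $\nu(F)>0$, then $G\setminus F$ is independent and $\nu(F)\le(2r+2)^{|F|}D(G\setminus F)$.*

*(iii) If $G\setminus F$ is a basis and the edges of $F$ lie in distinct rows, then $N(G\setminus F)\le\nu(F)$.*

On average, the bound (i) is nearly attained with a small set $F$.

**Proposition 12.** *Let $h=n^{-c_0}$, where $c_0=c_0(r)>0$ is small, and put $Z=\sum_{F\subseteq G}h^{|F|}\nu(F)$. Then $\mathbb EZ\ge\beta^n\exp(-O(hn\log n))$.*

### 5.2. Proofs of the lemmas

**Proof of Lemma 10.** Choosing $r$ incoming half-edges at every vertex gives
$$\mathbb E\operatorname{Eul}(G)=\binom{2r}{r}^{2n}\Big/\binom{M}{rn}.$$
For two independent uniform choices, let $p(k)$ be the probability that exactly $k$ row half-edges are incoming in both. The same count gives
$$\mathbb E\operatorname{Eul}(G)^2=\binom{2r}{r}^{4n}\binom{M}{rn}^{-1}\sum_kp(k)^2\binom{rn}{k}^{-2}.$$
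Here $p$ is the law of a sum of $n$ independent hypergeometric variables. By [Hoe, Theorem 4], its moment generating function is at most that of $\operatorname{Bin}(rn,1/2)$. The Chernoff bound gives $p(k)\le(rn+1)2^{-rn}\binom{rn}{k}$. Both estimates now follow from Stirling's formula. ∎

**Proof of Lemma 11.** (i) Apply the multihomogeneous Bézout theorem on $(\mathbb P^r)^{2n}$. For a fixed choice of endpoints, the Bézout number counts the orientations with all in-degrees $r$ in which each edge of $F$ points to its chosen endpoint.

(ii) Independence holds because general values are attained. For general data, every solution has invertible top $r\times r$ submatrices $U_0,V_0$. On this open set, $(U,V)\mapsto(A,U_0)$ is an open embedding into $\mathcal M\times\mathbb C^{r\times r}$. Its inverse is
$$U=A_{[n],[r]}\,A_{[r],[r]}^{-1}\,U_0,\qquad V^\top=U_0^{-1}A_{[r],[n]} .$$
After clearing denominators, each affine equation has degree at most $r+1$ in $(A,U_0)$. The other equations cut out a variety of degree $D(G\setminus F)$. Apply Bézout's theorem and sum over the $2^{|F|}$ choices.

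(iii) Choose the row endpoints. The factorizations of one completion are obtained by $u_i\mapsto gu_i$, $v_j\mapsto g^{-\top}v_j$ with $g\in GL_r$. The $r^2$ affine equations are linear in $g$, and their coefficients are $r^2$ general rank one matrices. So they have exactly one solution, which is invertible for general data. ∎

### 5.3. Proof of Proposition 12

**Step 1: an integral.** Let $\alpha$ be the Fubini–Study form on $\mathbb C^r$, normalized so that $\mu=\alpha^r$ is a probability measure. The density of $\mu$ is proportional to $(1+|u|^2)^{-r-1}$.

Let $\rho$ be a smooth probability density on $\mathbb C$, supported where $1-h\le|z|\le1+h$, with $\rho,|\nabla\rho|=O(h^{-2})$. Let $\omega(u,v)$ be the pullback of $\rho(z)\frac i2dz\wedge d\bar z$ under $z=u^\top v$. Put
$$\Omega(u,v)=\omega(u,v)+h\,\alpha(u)+h\,\alpha(v).$$
By Crofton's formula, $\alpha$ is the average of the currents of integration over uniformly random hyperplanes. Expanding the product and changing variables therefore gives
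$$Z=\int_{(\mathbb C^r)^{2n}}\ \bigwedge_{(i,j)\in G}\Omega(u_i,v_j).$$
A top-degree product of positive $(1,1)$-forms is nonnegative and monotone in each factor. For a lower bound, we may thus restrict all vectors to the ball $\mathcal B=\{|u|\le1/h\}$. Note that $\mu(\mathcal B)=1-O(h^2)$.

On $\mathcal B^2$, the Hermitian matrix of $\Omega$ has eigenvalues in $[h^C,h^{-C}]$ and derivatives at most $h^{-C}$, where $C=C(r)$. Partition $\mathcal B$ into $L=h^{-O(1)}$ small cells. Choose them so that the density of $\mu$ on each cell, and $\Omega$ on each product of cells, vary by factors within $1\pm h$. Choose $c_0$ so that $L\le h\sqrt n$.

**Step 2: removing the mixed terms.** Write $\Omega=\Omega^0+\Omega^1$, where $\Omega^1$ contains the terms that involve a differential of $u$ and a differential of $v$. We claim that at each point of $\mathcal B^{2n}$,
$$\mathbb E_G\bigwedge\Omega\ \ge\ e^{-O(hn)}\ \mathbb E_G\bigwedge\Omega^0. \tag{6}$$

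Freeze the coefficients of $\Omega$ on each product of cells. This changes both sides by a factor $e^{O(hn)}$. After freezing, there are 1-forms $\xi_i^l$ and $\chi_j^l$ with
$$\Omega^1(u_i,v_j)=\sum_{l=1}^{2rL}\xi_i^l\wedge\chi_j^l .$$
Indeed, let $\xi_i^l$ run over the products of a cell indicator of $u_i$ with a coordinate of $du_i$ or $d\bar u_i$.

Consider the polynomial $P(t)=\mathbb E_G\bigwedge(\Omega^0+t\Omega^1)$, divided by the volume form. Expand it by assigning to each row half-edge either $\Omega^0$ or a label $l$. If two half-edges have the same label, exchanging their partners reverses the sign of the term. Such terms cancel in the expectation, so $\deg P\le2rL$.

For $1-h^{2C+2}\le t\le1$, monotonicity gives $0\le P(t)\le(1+h)^MP(1)$. Chebyshev's bound on the growth of a polynomial outside an interval yields
$$P(0)\le(4h^{-2C-2})^{2rL}(1+h)^MP(1),$$
which proves (6).

**Step 3: summing over orientations.** Let $\Omega'(u;v)$ be the restriction of $\Omega$ to fixed $v$. Then $\Omega^0=\Omega'(u;v)+\Omega'(v;u)$. For $\mathbf v=(v_1,\dots,v_r)$, define the function $\psi$ by
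$$\psi(u;\mathbf v)\,\mu(du)=\bigwedge_{l=1}^r\Omega'(u;v_l).$$
On $\mathcal B^{r+1}$ we have $|\log\psi|=O(\log n)$. Moving $u$ within its cell changes $\log\psi$ by $O(h)$.

Let $\pi:[n]\times[r]\to[n]$ be a uniformly random $r$-to-one map. Put $\mathbf v_i^\pi=(v_{\pi(i,1)},\dots,v_{\pi(i,r)})$ and
$$T(U|V)=\mathbb E_\pi\prod_{i=1}^n\psi(u_i;\mathbf v_i^\pi).$$
The nonzero terms of $\bigwedge\Omega^0$ correspond to orientations with all in-degrees $r$. Given the incoming half-edges, the edges into rows and the edges into columns form two independent uniform matchings. Hence
$$\mathbb E_G\bigwedge\Omega^0=\mathbb E\operatorname{Eul}(G)\ T(U|V)\,T(V|U)\ \mu^{2n}.$$
Let $\mu'$ be $\mu$ conditioned on $\mathcal B$. By (6), Lemma 10 and Jensen's inequality, it remains to prove
$$\mathbb E\log T(U|V)\ge-O(hn\log n) \tag{7}$$
when all rows of $U$ and $V$ are independent with law $\mu'$.

**Step 4: the invariant measure.** Let $v_1,\dots,v_r$ be independent with law $\mu$, and solve $u^\top v_l=z_l$ for $l=1,\dots,r$. If all $|z_l|=1$, these equations define independent unitarily invariant hyperplanes of $\mathbb P^r$. So $u$ has law $\mu$.

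Now let the $z_l$ be independent with density $\rho$. The law of $v_l/z_l$ is within $O(h)$ of $\mu$ in total variation, so the law of $u$ is too. In particular, $(u,\mathbf v)\in\mathcal B^{r+1}$ with probability $1-O(h)$.

Since $\Omega\ge\omega$, the measure $\psi\,\mu'^{\,r+1}$ dominates the law of $(u,\mathbf v)$ on $\mathcal B^{r+1}$. On the other hand, $r$ linear equations have at most one isolated solution, so
$$m(\mathbf v):=\int\psi(u;\mathbf v)\,\mu'(du)\le(1+h)^r/\mu(\mathcal B)=1+O(h).$$
For $\mathbf v$ with law $\mu'^{\,r}$, these two facts give $\mathbb E|m-1|=O(h)$. Since $m\ge n^{-O(1)}$, also $\mathbb E|\log m|=O(h\log n)$. They further show that a point drawn from $(\psi/m)\mu'$ has unconditional law within $O(h)$ of $\mu'$.

**Step 5: proof of (7).** Sample $V$ and $\pi$. Then draw the rows $u'_i$ of a matrix $U'$ independently, with densities $\psi(\cdot\,;\mathbf v_i^\pi)/m(\mathbf v_i^\pi)$ relative to $\mu'$. Let $\widehat T$ be the density of $U'$ given $V$ alone. Then
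$$T(U'|V)=\widehat T(U'|V)\ \mathbb E\Big[\prod_im(\mathbf v_i^\pi)\ \Big|\ U',V\Big].$$
We have $\mathbb E\log\widehat T\ge0$, because it is a relative entropy. Each $\pi(i,\cdot)$ is injective with probability $1-O(1/n)$. So Jensen's inequality and Step 4 give
$$\mathbb E\log T(U'|V)\ge-O(hn\log n).$$

Given $\pi$, each $u'_i$ is independent of all but $r^2$ of the others. The number of rows of $U'$ in a cell therefore has conditional variance $O(n)$. By Step 4, the cell counts of $U'$ and $U$ differ in total by $O(hn+L\sqrt n)=O(hn)$ in expectation.

The function $T$ is symmetric in the rows of its first argument. Reorder the rows of $U'$ so that as many as possible share a cell with the corresponding row of $U$. Replacing $U'$ by $U$ changes $\log T$ by $O(h)$ for each such row, and by $O(\log n)$ for each other row. This proves (7). ∎

### 5.4. Proof of Theorem 9

Put $B=G_{r^2}$. W.h.p. the deleted edges lie in distinct rows. Theorem 4 and Lemma 11 then give $N(B)\le\operatorname{Eul}(G)$, which is w.h.p. at most $n\beta^n$ by Lemma 10.

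For the lower bound, put $w=hn\log^2n$, so that $\mathbb EZ\ge e^{-w}\beta^n$. Let $Z'$ be the part of $Z$ with $|F|\le2w$. By Lemma 11(i),
$$Z-Z'\le e^{-2w}(1+eh)^M\operatorname{Eul}(G),\qquad Z'\le e^{hM}\operatorname{Eul}(G).$$
Lemma 10 gives $\mathbb EZ'\ge\frac12e^{-w}\beta^n$ and $\mathbb EZ'^2\le e^w\beta^{2n}$. By the Paley–Zygmund inequality, $Z'\ge\frac14e^{-w}\beta^n$ on a family $\mathcal A$ of configurations of probability at least $e^{-4w}$. By Lemma 11(ii), each $G'\in\mathcal A$ has a set $F$ with
$$|F|\le2w,\qquad D(G'\setminus F)\ge e^{-O(w)}\beta^n .$$

For a uniform permutation of $M$ points and Hamming distance, concentration [Mau] gives
$$\Pr(\mathcal A)\,\Pr\big(\operatorname{dist}(\cdot,\mathcal A)\ge t\big)\le e^{-c't^2/M}$$
with an absolute $c'>0$. So w.h.p. $G$ differs from some $G'\in\mathcal A$ in at most $t=\sqrt{wn}\log n$ edges.

Put $E=B\cap(G'\setminus F)$. Then $D(E)\ge D(G'\setminus F)$ and $|B\setminus E|\le t+2w$. Inequality (4) gives the lower bound, for any $c<c_0/2$. ∎

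## 6. Relations on random masks

We can now answer the first two questions. Fix integers $0\le a\le r^2$ and $b\ge0$, and put
$$E=G_a\cup\{f_1,\dots,f_b\},\qquad s=r^2-a+b,\qquad B=G_{r^2}.$$
W.h.p. $B$ is a basis contained in $E$, and $|E\setminus B|=s$.

### 6.1. The least degree of a relation

**Theorem 13.** *If $s\ge1$, then w.h.p.*
$$\operatorname{rel}(E)=\beta^{\,n/s+o(n)} .$$
*In particular, $\operatorname{rel}(G)=\beta^{\,n/r^2+o(n)}$.*

### 6.2. Equations for a single entry

A *solving equation* for a missing position $f$ is a relation on $E+f$ that remains a nonzero polynomial in $x_f$ after the observed entries of a generic matrix are substituted.

**Corollary 14.** *Let $f=f_{b+1}$. W.h.p.:*

*(i) The least total degree of a solving equation for $f$ is $\beta^{n/(s+1)+o(n)}$.*

*(ii) If $s\ge1$, every rational formula for $A_f$ in the entries of $E$ has degree at least $\beta^{n/s-o(n)}$.*

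*(iii) The circuit polynomial of $B+f$ has degree $\beta^{n+o(n)}$ in $x_f$. Equivalently, $A_f$ takes that many values on the completions from $B$.*

### 6.3. Proofs

**Proof of Theorem 13.** By Corollary 6, the support of every nonzero $E$-stress $S$ of a generic matrix contains all but $o(n)$ edges of $G$.

Fix $\ell$ and a perfect matching of $G$. Discard each matching edge that lies outside the support of $S$, meets some $f_i$, or meets a cycle of $G$ of length at most $2\ell$. By Proposition 1, $n-o(n)$ matching edges remain. Proposition 3 applies to the submatrix of $S$ on their rows and columns. Since $\ell$ is arbitrary, every such $S$ has rank $n-o(n)$.

Theorem 2(i) therefore holds with $\kappa=o(n)$. Together with Theorem 9, it shows that every relation $P$ on $E$ satisfies
$$\prod_{e\in E\setminus B}\max(1,\deg_{x_e}P)\ge\beta^{n-o(n)}. \tag{8}$$
This gives the lower bound.

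Every basis $B'\subseteq E$ has $|B\setminus B'|\le s$. By (4) and Theorem 9,
$$N(B')\le D(B\cap B')\le(d^2Q)^sN(B)=\beta^{n+o(n)}.$$
There are at most $|E|^s$ such bases, so Theorem 2(ii) gives the upper bound. ∎

**Proof of Corollary 14.** The mask $E+f$ is of the same form as $E$, with surplus $s+1$.

(i) Theorem 13 gives the lower bound. Let $P$ be a relation of least degree on $E+f$. If $s=0$, there is no relation on $E$. If $s\ge1$, then $\operatorname{rel}(E)>\deg P$ by Theorem 13. In both cases $P$ involves $x_f$. By minimality, the nonzero polynomial $\partial P/\partial x_f$ does not vanish on $\mathcal M$. So $A_f$ is generically a simple root, and $P$ is a solving equation.

(ii) A formula $A_f=p/q$ gives the relation $qx_f-p$, of degree one in $x_f$. Apply (8) to $E+f$.

(iii) The circuit polynomial is irreducible, so its degree in $x_f$ is the number of values of $A_f$. This is at most $N(B)$. It is at least $\beta^{n-o(n)}$ by (8) applied to $B+f$. ∎

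## 7. Discussion and outlook

Near the information-theoretic limit, the degree of algebraic completion on random regular masks is governed by one number, the count of completions of a minimal submask. With $s$ surplus entries, the least degree of a relation is the $s$-th root of that count, up to a factor $e^{o(n)}$.

Every relation on these masks has exponential degree, so none is the determinant of a matrix of affine forms of subexponential size. This gives a precise form to the suggestion in [KTT] that such masks are hard for their method. It is not a lower bound on running time, since short computations can have high degree.

Several **open questions** remain:

- Does $\log\operatorname{rel}(E)\sim(n/s)\log\beta$ persist for a **growing surplus** $s=o(n/\log n)$?
- Is the lower bound for **rational formulas** in Corollary 14(ii) attained?
- Is $N(G_{r^2})$ within a **polynomial factor** of $\operatorname{Eul}(G)$?
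- Do the results hold for **every regular expander of large girth**?
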